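# The Price of Not Memorizing a One-Sided Long Tail under Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolatov et al. (2023) support Feldman's long-tail theory with a Gaussian mixture in which all components share a covariance and only one class has a rare subpopulation. We split that subpopulation into a long tail of components lying in unknown directions, each expected at most $\lambda$ times among $n$ training examples, and determine how much accuracy can be lost by not memorizing. For constant $\lambda$, the largest loss over all dimensions, frequencies and distances is
$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\ln n\,\ln\ln n}\Big).$$
The loss vanishes if and only if $\lambda=o(\ln n)$, and for $\lambda\sim c\ln n$ we find its exact limit. The proofs combine a lower bound on the error of every learner with a matching example.

## 1 Introduction

Modern classifiers can fit arbitrary training labels and still generalize [15]. The **long-tail theory** of Feldman [6] explains why such fitting may be needed. Natural data contain many subpopulations that appear only once or twice in the training set. Together they make up a constant share of the test set, so a learner that ignores individual examples pays a constant price. (Assylbekov and Takhanov [1] recently corrected the coefficients in Feldman's bound. We do not use that bound.)

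Bolatov et al. [3] carried this idea over to Gaussian mixtures. Their positive class is a single Gaussian, and their negative class consists of a frequent Gaussian and a rare one of weight $1-p$. They show that linear discriminant analysis (LDA) loses about $(1-p)/2$ against mixture discriminant analysis (MDA), and they attribute the gap to the memorization of rare examples. Equal covariances and the absence of rare positive examples are both adopted to ease the analysis.

Two improvements would turn this into a theorem about long tails and memorization. The single rare component should become *many* components, each seen only a few times, and LDA should become *every* learner that does not memorize. Other work suggests that this is possible. Brown et al. [4] prove that accurate learning of Boolean clusters requires storing much of the sample. Feldman, Kornowski and Lyu [7] prove such bounds for Gaussian clusters and their long-tailed mixtures, and Feldman, Lyu and Talwar [8] extend the method to estimation. However, the clusters in [7] have a slightly reduced covariance, so that on average a cluster looks exactly like the opposite class. This cannot happen under the assumptions of [3].

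The closest results for equal covariances concern other tasks. A shift of length $r$ in an unknown direction of $\mathbb R^d$ is detectable once $r^4\gg d$ [11], and Gerber and Polyanskiy [9] relate such testing to classification against a single sampled alternative. Clustering $K$ components with $m$ points each becomes possible in high dimension at $r^4\asymp d\ln K/m$, as shown by Banks et al. [2] and Even et al. [5]. These results suggest the relevant scales. They do not bound how much a sample that cannot be clustered helps to classify a new point.

In this paper, we show that the two improvements cannot be made together, and we find the largest gap that survives. If every rare subpopulation is expected $o(\ln n)$ times, a learner with memorization scores at most $n^{-1/3}$ is asymptotically as accurate as any learner, in every dimension and at all distances. Theorem 1 gives the worst-case gap with the sharp constant in its exponent. Theorem 2 gives the limiting gap at $\Theta(\ln n)$ examples per subpopulation. Thus a constant price, which in Feldman's theory comes from subpopulations seen once, here requires subpopulations seen order $\ln n$ times.

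## 2 Data Generating Model

**Motivating Example.** Suppose that favorable reviews are all alike, while atypical unfavorable reviews come in many kinds. A classifier can reject an atypical review because it resembles a stored example, or because it does not quite resemble praise.

An informal calculation compares the two options. Let a rare center lie at distance $r$ from the positive center, which we take as the origin. The squared norm of a point shifts by $r^2$ against fluctuations of size $\sqrt{2d}$, a signal-to-noise ratio of $s=r^2/\sqrt{2d}$. Its inner product with a stored example of the same kind has ratio $\sqrt2\,s$. This is only slightly better, and the right stored example must first be found among $n$ candidates.

**Notation.** We write $\gamma$ for the standard Gaussian density on $\mathbb R^d$, $\Phi$ for the standard normal c.d.f., and $\chi^2_D(\rho^2)$ for the chi-squared law with $D$ degrees of freedom and noncentrality $\rho^2$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$. We fix $p\in(1/2,1)$, put $q=1-p$, and scale the common variance to one. Limits are taken as $n\to\infty$.

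**The Model.** An *instance* consists of:

- a dimension $d\ge2$ and a nonzero $\mu\in\mathbb R^d$;
- frequencies $\pi_1,\dots,\pi_K$ with $\sum_j\pi_j=q/2$;
- a distribution $\Pi$ on $\mathbb R^d$ that is *axially symmetric*, meaning invariant under all orthogonal maps that fix $\mu$.

Centers $\theta_1,\dots,\theta_K$ are drawn independently from $\Pi$. Given the centers, the training sample $S$ of size $n$ and the test example are i.i.d., with

$$
\begin{aligned}
&Y=+1,\quad X\sim\mathcal N(\mu,\mathbf I)&&\text{with probability }1/2,\\
&Y=-1,\quad X\sim\mathcal N(-\mu,\mathbf I)&&\text{with probability }p/2,\\
&Y=-1,\quad X\sim\mathcal N(\theta_j,\mathbf I)&&\text{with probability }\pi_j .
\end{aligned}
$$

The instance is **$\lambda$-rare** if $n\pi_j\le\lambda$ for all $j$. All its parameters may depend on $n$.

Axial symmetry says that the direction in which a center leaves the line through $\pm\mu$ is unknown. Its position along that line and its distance from the line may have any joint law. The model of [3] is the case where $\Pi$ is the point mass at $3\mu$.

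We use the coordinates $z=x-\mu=(z^\parallel,z^\perp)\in\mathbb R\times\mathbb R^D$, where $D=d-1$ and $z^\parallel$ is the component along $\mu$. In these coordinates the positive class has density $\gamma$. The frequent negative component and the averaged tail have densities
$$\gamma_-(z)=\gamma(z+2\mu),\qquad g(z)=\int\gamma(z+\mu-\theta)\,\Pi(d\theta).$$

## 3 Classifiers

The *error* of a learner is its probability of misclassifying the test example, averaged over the centers, the sample and its own randomness. Let $R_n$ be the least error of any learner that knows the instance, but not the centers, and receives $S$.

### 3.1 Learners That Do Not Memorize

Without a sample, the best classifier $h_0$ predicts $+1$ when $\gamma\ge p\gamma_-+qg$. Its error is
$$R_0=\tfrac12\int\min(\gamma,\;p\gamma_-+qg).$$
This rule depends only on $z^\parallel$ and $\|z^\perp\|$. For example, if $\Pi=\mathcal N(3\mu,\tau\mathbf I)$, it is a three-component MDA whose third variance is inflated to $1+\tau$.

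Call a learner **$\varepsilon$-stable** if deleting any one example from any sample changes the law of its output by at most $\varepsilon$ in total variation. Feldman's memorization score of an example is the drop in the probability of predicting its label when it is deleted [6]. All scores of an $\varepsilon$-stable learner are therefore at most $\varepsilon$. The next two lemmas identify $R_0$ as the best error of such learners.

**Lemma 1.** *On a $\lambda$-rare instance, every $\varepsilon$-stable learner has error at least $R_0-\varepsilon\lambda$.*

*Proof.* See Appendix A.1.

**Lemma 2.** *There is an $n^{-1/3}$-stable learner that knows only $\mu$ and has error at most $R_0+O(n^{-1/3}\ln n)$, uniformly over all instances. If $d\le n^{1/3}$ and $\|\mu\|\le n$, knowledge of $\mu$ is not needed.*

*Proof.* See Appendix A.2.

**Remark 1.** This learner is differentially private, and its output is described by $O(n^{1/3}\ln n)$ bits. It therefore also memorizes little in the information-theoretic sense of [4, 7].

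### 3.2 A Learner That Memorizes

We now describe the instances on which memorization helps most. Fix $\delta\in(0,1/10)$. Let $\lambda=O(\ln n)$ be bounded away from zero, and let $m\to\infty$ be an integer with $m=O(\ln n)$. Put
$$s^2=\frac{2(1+3\delta)\ln n}{m},\qquad D=\lceil\ln^3n\rceil,\qquad \tau=s\sqrt{2/D}.\tag{1}$$
Take $K=\lceil qn/(2\lambda)\rceil$ equal frequencies and $\theta_j=\mu+v_j$, where $v_j\sim\mathcal N(0,\tau\mathbf I_D)$ is orthogonal to $\mu$. Let $N_j$ be the number of training examples from subpopulation $j$.

Call a set of $m$ training examples *coherent* if, for every partition of it into at least two parts, the average of $\langle z_i^\perp,z_k^\perp\rangle/\sqrt D$ over pairs in different parts is at least $(1-\delta)\sqrt2\,s$.

The learner selects a maximal family $\mathcal F$ of coherent sets whose pairwise intersections have fewer than $\ell=\lceil\sqrt m\rceil$ elements. For each $F\in\mathcal F$ it stores the unit vector $u_F$ along $\sum_{i\in F}z_i^\perp$. It *flags* a test point $z$ if $\langle z^\perp,u_F\rangle>\sqrt{3\ln n}$ for some $F\in\mathcal F$.

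**Lemma 3.** *A positive test point is flagged with probability $n^{-\Omega(1)}$. For a test point from rare subpopulation $j$, the probability that $N_j\ge m$ and the point is not flagged is $n^{-\Omega(1)}$.*

*Proof.* See Appendix A.3.

## 4 Performance Gap between Memorizing and Non-Memorizing Learners

Define the largest possible gap
$$\Delta(n,\lambda)=\sup\{R_0-R_n:\ \text{the instance is }\lambda\text{-rare}\}.$$
By Lemmas 1 and 2, this is the worst-case price of $n^{-1/3}$-stability, up to an additive $O(n^{-1/3}(\lambda+\ln n))$.

Let $H_\lambda(m)=m\ln(m/\lambda)-m+\lambda$ for $m\ge\lambda$, and $H_\lambda(m)=0$ otherwise. Put
$$\Psi=\min_{m>0}\Big\{\frac{\ln n}{4m}+H_\lambda(m)\Big\}.\tag{2}$$

**Theorem 1.** *If $\lambda=o(\ln n)$ is bounded away from zero, then $\Delta(n,\lambda)=e^{-(1+o(1))\Psi}$. In particular,*
$$
\ln\frac1{\Delta(n,\lambda)}\sim
\begin{cases}
\sqrt{\tfrac12\ln n\,\ln\ln n}&\text{if }\lambda\text{ is constant},\\[4pt]
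\dfrac{\ln n}{4\lambda}&\text{if }\sqrt{\ln n}\ll\lambda\ll\ln n .
\end{cases}
$$

*Proof.* See Appendix A.6.

The two terms of (2) have a simple meaning. A subpopulation with $m$ examples can be found in the sample only if $ms^2\ge(2-o(1))\ln n$. At that strength, $h_0$ already misclassifies only a fraction of about $e^{-s^2/8}=e^{-\ln n/(4m)}$ of its points. The chance of having $m$ examples is about $e^{-H_\lambda(m)}$. The threshold $ms^2=2\ln n$ agrees with the one conjectured in [2] for clustering with many components.

For larger $\lambda$, define
$$G(s)=\frac12\Big[\Phi\Big(-\frac s2+\frac{\ln q}s\Big)+q\,\Phi\Big(-\frac s2-\frac{\ln q}s\Big)\Big].$$
This is the Bayes error for separating $\frac12\mathcal N(0,1)$ from $\frac q2\mathcal N(s,1)$. It extends continuously to $G(0)=q/2$ and $G(\infty)=0$.

**Theorem 2.** *If $\lambda/\ln n\to c\in[0,\infty]$, then $\Delta(n,\lambda)\to G\big(\sqrt{2/c}\big)$.*

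*Proof.* See Appendix A.7.

Hence *the gap $(1-p)/2$ of [3] can be the limiting price of not memorizing only if $\lambda/\ln n\to\infty$.* This does not contradict the comparison of LDA with MDA. That gap measures the cost of linearity, and $h_0$ is nonlinear without depending on any example.

**Implications for Other Settings.** The error of $h_0$ does not depend on the directions of the vectors $\theta_j^\perp$. If an adversary chooses these directions, the minimax error therefore lies between $R_n$ and $R_0$, so $h_0$ is within $\Delta(n,\lambda)$ of minimax. Also, our upper bounds on $R_0-R_n$ use no property of $\gamma_-$. They apply to Zipf frequencies, for instance, once the components more frequent than $\lambda/n$ are treated as known.

## 5 Discussion on the Assumptions

Theorem 1 rests on equal covariances, a one-sided tail and axial symmetry. None of these can be dropped. Fix $n$, $\|\mu\|$ and equal frequencies $\lambda/n$, and let $d\to\infty$ in each of the following variants.

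1. *Unequal covariances, as in [7].* Let $\Pi=\mathcal N(\mu,\tau\mathbf I)$, and give the rare components covariance $(1-\tau)\mathbf I$, for any fixed $\tau\in(0,1)$. Then $g=\gamma$.
2. *Two tails, as in [6].* Let $\Pi=\mathcal N(\mu,\mathbf I)$, and give the positive class an independent tail with the same law and frequencies.
3. *No symmetry.* Let $\theta_j-\mu$ be $\sqrt{1.5\ln d}$ times a random coordinate vector. Then $\int|g-\gamma|\to0$, because a spike at an unknown coordinate is undetectable below the height $\sqrt{2\ln d}$ [11].

In each variant $R_0\ge q/2-o(1)$. Yet one can decide, with probability tending to one, whether two points share a rare subpopulation. In the first two variants, use $\langle z,z'\rangle/d$. In the third, compare the largest coordinate of $(z+z')/\sqrt2$ with $\sqrt{2.5\ln d}$.

A learner can thus copy the label of a matching example, and predict $\operatorname{sign}\langle x,\mu\rangle$ when there is none. Its error is at most $\frac q2e^{-\lambda}+\Phi(-\|\mu\|)+o(1)$. For large $\|\mu\|$, the price of not memorizing is then constant already at $\lambda=1$.

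## 6 Conclusion

We have determined how far the argument for memorization in [3] extends to long tails. Its two simplifying assumptions together make memorization asymptotically unnecessary, unless rare subpopulations have at least order $\ln n$ examples each. Our results are asymptotic, and the learner of Section 3.2 uses exhaustive search. We do not know the largest gap that a polynomial-time learner can achieve.

## A Proofs

Throughout, $\delta\in(0,1/10)$ is fixed and $n$ is large. Implied constants may depend on $p$, $\delta$ and the sequence $\lambda$, but not on the instance. We write $h_S$ for the output of a learner.

For $W\sim\chi^2_D(\rho^2)$ we have $\ln\mathbb Ee^{uW}=-\frac D2\ln(1-2u)+\frac{u\rho^2}{1-2u}$. Consequently,
$$\ln\mathbb E\,e^{u(W-D-\rho^2)}\le\frac{u^2(D+2\rho^2)}{1-2|u|},\qquad |u|<\tfrac12.\tag{3}$$

### A.1 Proof of Lemma 1

Let $\varphi(z)=\Pr[h_S(z)=+1]$, and let $S^{-j}$ be $S$ without the examples of subpopulation $j$. In expectation at most $\lambda$ examples are deleted, and $S^{-j}$ is independent of $\theta_j$.

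Let $Z$ be a test point from subpopulation $j$, and let $Z'\sim g$ be independent of everything. Applying stability twice,
$$\Pr[h_S(Z)=+1]\ge\Pr[h_{S^{-j}}(Z')=+1]-\varepsilon\lambda\ge\int\varphi g-2\varepsilon\lambda .$$
The error is thus at least $\frac12\int[(1-\varphi)\gamma+\varphi(p\gamma_-+qg)]-q\varepsilon\lambda\ge R_0-\varepsilon\lambda$. ∎

### A.2 Proof of Lemma 2

The ratio $(p\gamma_-+qg)/\gamma$ is a mixture of exponentials of affine functions. Hence $\mathcal C=\{h_0=+1\}$ is convex. It is also axially symmetric, so its sections at fixed $z^\parallel$ are centered balls, and their Gaussian measure $w(z^\parallel)$ is a unimodal function of $z^\parallel$.

Let $k=\lceil n^{1/3}\rceil$. Cut the ranges of $z^\parallel$ and of $\|z^\perp\|$ into $k$ intervals each, of equal probability under $\gamma$. Let $\mathcal H$ consist of the classifiers whose positive region is bounded and, over each $z^\parallel$-interval, is a possibly empty initial run of $\|z^\perp\|$-intervals. Then $|\mathcal H|\le k^k$.

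Take the largest such region inside $\mathcal C$. Over a bounded $z^\parallel$-interval it misses $\gamma$-mass at most $k^{-1}(\sup w-\inf w+k^{-1})$ of $\mathcal C$. By unimodality these oscillations sum to at most 2. The two unbounded intervals cost at most $2/k$, so the total missed mass is at most $5/k$. Shrinking $\mathcal C$ adds no errors on negative points. Thus some member of $\mathcal H$ has error at most $R_0+5/k$.

We use the exponential mechanism [12, 13]. With $\varepsilon=n^{-1/3}$, output $h\in\mathcal H$ with probability proportional to $\exp(-\varepsilon\cdot\#\{\text{mistakes of }h\text{ on }S\})$. A deletion changes each probability by a factor in $[e^{-\varepsilon},e^\varepsilon]$, so the learner is $\varepsilon$-stable. By the Gibbs variational principle, its expected number of mistakes exceeds the minimum by at most $\varepsilon^{-1}\ln|\mathcal H|$. By Hoeffding's maximal inequality, its error is at most
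$$R_0+\frac5k+\frac{\ln|\mathcal H|}{\varepsilon n}+2\sqrt{\frac{\ln(2|\mathcal H|)}{2n}}=R_0+O(n^{-1/3}\ln n).$$

If $\mu$ is unknown, let the origin and the axis of the region also range over $n^{-3}$-nets of the ball of radius $n$ and of the unit sphere. This adds $O(d\ln n)$ to $\ln|\mathcal H|$. The enlarged class contains the image of the region above under a rigid motion that moves each $x$ by at most $n^{-3}(1+\|x-\mu\|)$.

For a unit Gaussian centered within distance $n$ of $\mu$, this motion changes the mass of the region by $O(n^{-2})$. For more distant centers both masses are exponentially small, because the region has radius $O(\sqrt d+\sqrt{\ln n})$. The same error bound follows. ∎

### A.3 Proof of Lemma 3

Group the training examples by rare subpopulation, and let every other example form a group of its own. We condition on the groups when estimating Gaussian probabilities. By (1), $m\tau=o(1)$ and $\tau D/\ln n\to\infty$.

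*Sums over pairs.* Fix $m$ examples and a graph on them with $E$ edges and adjacency matrix $B$. Let $\Gamma$ be the sum of $\langle z_i^\perp,z_k^\perp\rangle/\sqrt D$ over the edges. An edge inside a group contributes $\sqrt2\,s$ to $\mathbb E\Gamma$, and any other edge contributes zero.

Across these examples, each of the $D$ coordinates is an independent centered Gaussian vector whose covariance $\Sigma$ has norm at most $1+m\tau$. Hence $\Gamma$ has the law of $\sum_i\kappa_iW_i/(2\sqrt D)$, where the $W_i\sim\chi^2_D$ are independent and the $\kappa_i$ are the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. We have $\sum\kappa_i^2\le(2+o(1))E$ and $|\kappa_i|\le2m$. So (3) gives $\ln\mathbb Ee^{u(\Gamma-\mathbb E\Gamma)}\le(1+o(1))u^2E/2$ for $|u|\le\sqrt2s$. Therefore
$$\Pr\big[\pm(\Gamma-\mathbb E\Gamma)\ge x\sqrt2\,sE\big]\le e^{-(1-o(1))x^2s^2E},\qquad0\le x\le1.\tag{4}$$
A partition of $m$ points whose largest part has size $m-t$ separates $E\ge mt/2$ pairs. For these pairs, $s^2E\ge(1+3\delta)t\ln n$.

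*Pure sets are coherent.* There are at most $m^{2t}$ such partitions. By (4), a fixed $m$-subset of a group fails to be coherent with probability at most $\sum_{t\ge1}m^{2t}n^{-\delta^2t}=n^{-\Omega(1)}$.

*Coherent sets are nearly pure.* Suppose that the largest intersection of an $m$-set with a group has size $m-t$, where $t\ge1$. Apply (4) to its partition by groups. Since $(1-\delta)^2(1+3\delta)\ge1+\delta/2$, the set is coherent with probability at most $n^{-(1+\delta/3)t}$.

The number of such sets is at most $n^t(2n+\sum_j2^{N_j})$, and $\mathbb E\sum_j2^{N_j}\le Ke^\lambda=n^{O(1)}$. Sum over $t\ge\ell$ and recall that $\ell\to\infty$. With probability $1-n^{-\omega(1)}$, every coherent set has fewer than $\ell$ elements outside a single group. Call this event $\mathcal E$.

*Positive test points.* On $\mathcal E$, each $F\in\mathcal F$ contains an $\ell$-subset of a rare subpopulation, and no such subset lies in two members of $\mathcal F$. Thus
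$$\mathbb E\big[|\mathcal F|\mathbf 1_{\mathcal E}\big]\le\mathbb E\sum_j\binom{N_j}{\ell}\le K\lambda^\ell\le n^{1+o(1)}.$$
Each stored vector flags a positive test point with probability at most $n^{-3/2}$. This proves the first claim.

*Rare test points.* Let $N_j\ge m$. Outside an event of probability $n^{-\Omega(1)}$, all of the following hold.

- The event $\mathcal E$ occurs, and the first $m$ examples of group $j$ are coherent. By maximality, some $F\in\mathcal F$ contains at least $\ell$ of them. Fewer than $\ell$ elements of this $F$ then lie outside group $j$.
- We have $\|v_j\|^2=(1+o(1))\tau D$, and $\|\sum_{i\in T}z_i^\perp\|^2\le(1+o(1))mD$ for every $m$-set $T$. Indeed, by (3), a relative deviation of $\ln^{-1/4}n$ in a $\chi^2_D$ variable has probability $e^{-\Omega(\ln^{5/2}n)}$, and there are $e^{O(\ln^2n)}$ sets.
- For all $i$, $|\langle v_j,\,z_i^\perp-v_j\mathbf 1\{i\text{ in group }j\}\rangle|\le3\|v_j\|\sqrt{\ln n}=o(\|v_j\|^2)$. Here we use that the second vector is a centered Gaussian independent of $v_j$, with covariance at most $2\mathbf I$.

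Together these give
$$\langle v_j,u_F\rangle\ge(1-o(1))\tau\sqrt{mD}=(1-o(1))s\sqrt{2m}\ge2\sqrt{\ln n}.$$
The test point adds independent $\mathcal N(0,1)$ noise to this inner product. It escapes flagging with probability at most $\Phi(-(2-\sqrt3)\sqrt{\ln n})=n^{-\Omega(1)}$. ∎

### A.4 Strong and weak centers

This section and the next prove the lower bound on $R_n$. For a center $\theta$, write $\eta=\theta-\mu$, $a=\eta^\parallel$ and $r=\|\eta^\perp\|$. With $\bar D=\max(D,\lceil\ln n\rceil)$, define its **strength** as
$$\max\Big\{\frac{a^2}{\sqrt{\ln n}},\ \frac{r^2}{\sqrt{2\bar D}}\Big\}.$$
Conditioning $\Pi$ on a range of strengths preserves axial symmetry. Below, $s$ lies between a positive constant and a given sequence that is $o(\sqrt{\ln n})$. All estimates are uniform over this range.

We first show that strong centers can be rejected without a sample. Let $\mathsf e(s)$ be the supremum of $\frac12\int\min(\gamma,qg)$ over all dimensions and all $\Pi$ supported on strengths at least $s$. Put $\mathsf e(0)=1$.

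**Lemma 4.** *We have $\mathsf e(s)\le2e^{-(1-o(1))s^2/8}$. For fixed $s$, we also have $\mathsf e(s)\le G(s)+o(1)$.*

*Proof.* It suffices to exhibit a randomized test. Let $W$ be $\|z^\perp\|^2$ plus an independent $\chi^2_{\bar D-D}$ variable. Given the center, $W\sim\chi^2_{\bar D}(r^2)$, which increases stochastically with $r$. Reject $\gamma$ if
$$W>\bar D+x\sqrt{2\bar D}\qquad\text{or}\qquad(z^\parallel)^2>\tfrac14s\sqrt{\ln n}.$$
The second condition holds under $\gamma$ with probability at most $e^{-s\sqrt{\ln n}/8}\le e^{-s^2/8}$. It fails with at most the same probability when $a^2\ge s\sqrt{\ln n}$. Among the remaining centers, the worst case for the first condition is $r^2=s\sqrt{2\bar D}=o(\bar D)$.

Taking $x=s/2$ and $u=\pm s/(2\sqrt{2\bar D})$ in (3) bounds both errors of the first condition by $e^{-(1-o(1))s^2/8}$. This proves the first claim.

For fixed $s$, the variable $(W-\bar D)/\sqrt{2\bar D}$ tends in law to $\mathcal N(0,1)$ under $\gamma$ and to $\mathcal N(s,1)$ in the worst case. The choice $x=s/2-(\ln q)/s$ proves the second claim. ∎

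For weak centers we bound a moment of the likelihood ratio. The joint density of $t$ points that share a center, divided by $\gamma^{\otimes t}$, is
$$\Lambda_t(z_1,\dots,z_t)=\int\exp\Big(\big\langle\eta,\textstyle\sum_iz_i\big\rangle-t\|\eta\|^2/2\Big)\,d\Pi .$$

**Lemma 5.** *Fix $\alpha\in(0,1/2]$, and let $\Pi$ be supported on strengths at most $s$. For large $n$ and every $t\ge1$, points $Z_1,\dots,Z_t$ that share a center drawn from $\Pi$ satisfy*
$$\mathbb E\,\Lambda_t(Z_1,\dots,Z_t)^\alpha\le3\exp\Big(\alpha\Big[(1+5\alpha)\frac{t^2s^2}2+3ts\sqrt{\ln n}\Big]\Big).$$

*Proof.* The left side equals $\int\Lambda_t^{1+\alpha}\gamma^{\otimes t}$. By convexity we may assume that $a$ and $r$ are deterministic. Put $y=t^{-1/2}\sum z_i$ and $\rho^2=tr^2$. Then
$$\Lambda_t=e^{\sqrt t\,ay^\parallel-ta^2/2}\,\psi(y^\perp),\qquad\psi(y^\perp)=e^{-\rho^2/2}\,\mathbb E_\xi e^{\rho\langle\xi,y^\perp\rangle},$$
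where $\xi$ is uniform on the unit sphere of $\mathbb R^D$. The two factors are independent. The first contributes $e^{\alpha(1+\alpha)ta^2/2}\le e^{\alpha ts\sqrt{\ln n}}$. If $D<\ln n$, convexity bounds the contribution of the second by $e^{\alpha(1+\alpha)\rho^2/2}\le e^{2\alpha ts\sqrt{\ln n}}$, and we are done.

Now let $D\ge\ln n$, and put $D'=D-3$ and $b=\rho^2/D'$. A coordinate of $\xi$ has density at most $\sqrt{D/(2\pi)}\,(1-x^2)^{D'/2}$ on $(-1,1)$. Moreover,
$$\ln(1-x^2)\le-x^2-\frac{x^4}2\le-(1+b)x^2+\frac{b^2}2 .$$
Evaluating the resulting Gaussian integral gives
$$
\begin{aligned}
\psi(y^\perp)&\le\sqrt2\exp\Big(-\frac{\rho^2}2+\frac{\rho^4}{4D'}+\frac{b\|y^\perp\|^2}{2(1+b)}\Big)\\
&=\sqrt2\exp\Big(\frac{\rho^4}{4D'}+\frac{b\,(\|y^\perp\|^2-D-\rho^2+3)}{2(1+b)}\Big).
\end{aligned}
$$
For points sharing a center, $\|y^\perp\|^2\sim\chi^2_D(\rho^2)$. Apply (3) with $u=\alpha b/(2(1+b))\le1/4$, and use $D+2\rho^2\le2D'(1+b)$. This yields
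$$\mathbb E\psi^\alpha\le2^{1/4}e^{3/4}\exp\Big(\alpha(1+4\alpha)\frac{\rho^4}{4D'}\Big).$$
The lemma follows from $\rho^4\le2t^2s^2D$ and $D/D'\to1$. ∎

### A.5 Weak subpopulations are hidden in the sample

Put
$$M(s)=\frac{2(1-5\delta)\ln n}{s^2}.$$
In Lemmas 6 and 7, $\Pi$ is supported on strengths at most $s$.

Take an exchangeable random partition of $\{0,\dots,N\}$. Give each block an independent center from $\Pi$, and let $Z_i$ be the center of its block plus independent standard Gaussian noise. Let $A$ be the block of $0$ with $0$ removed, and put $m=|A|$. Let $U$ be the set of indices $i\ge1$ that form singleton blocks.

Let $\mathcal G$ record $m$, the set $A\cup U$, and the partition of the remaining indices. Note that $Z_0\sim g$ is independent of $\mathcal G$. Call $\mathcal G$ *good* if $m\le M(s)$ and $|U|\ge n^{1-\delta}$.

**Lemma 6.** *Conditionally on any value of $\mathcal G$, we have $I(Z_0;Z_{1:N})=O((m+1)^2\ln n)$. Conditionally on a good value, $I(Z_0;Z_{1:N})\le n^{-\delta^2/6}$.*

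*Proof.* Given $\mathcal G$, the set $A$ is a uniform $m$-subset of $A\cup U$, and the other blocks are independent of $(Z_0,Z_{A\cup U})$. The mutual information is therefore at most the relative entropy $\mathcal K$ of the law of $(Z_0,Z_{A\cup U})$ from the product of copies of $g$.

For $T\subseteq A\cup U$, put
$$L_T=\frac{\Lambda_{|T|+1}(Z_0,Z_T)}{\prod_{i\in T\cup\{0\}}\Lambda_1(Z_i)}.$$
Then $\mathcal K=\mathbb E\ln\mathbb E_BL_B$, where $B$ is an independent uniform $m$-subset of $A\cup U$. Convexity of relative entropy and $\mathbb E\ln\Lambda_1=\mathrm{KL}(g\|\gamma)\ge0$ give
$$\mathcal K\le\mathbb E\ln L_A\le\mathbb E\ln\Lambda_{m+1}\le2\ln\mathbb E\Lambda_{m+1}^{1/2}.$$
Lemma 5 now gives the first claim.

For the second claim we adapt a soft-covering argument of Hayashi [10]. The points in $U$ are i.i.d. with density $g$, so integrating them out turns $L_B$ into $L_{B\cap A}$. Also $L_\emptyset=1$ and $\Pr[B\supseteq T]\le(mn^{\delta-1})^{|T|}$. By Jensen's inequality,
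$$\mathcal K\le\mathbb E\ln\Big(1+\sum_{\emptyset\ne T\subseteq A}(mn^{\delta-1})^{|T|}L_T\Big).$$

To remove the denominators, let $V=\sum_{i\in A\cup\{0\}}\max\{0,\ln(n^{-\delta}/\Lambda_1(Z_i))\}$. Since $\mathbb E[1/\Lambda_1(Z_i)]=1$, we have $\mathbb EV\le(m+1)n^{-\delta}$. For $T\subseteq A$ with $|T|=t\ge1$,
$$L_T\le e^Vn^{2\delta t}\Lambda_{t+1}(Z_0,Z_T).$$
Use $\ln(1+\sum x_i)\le\alpha^{-1}\sum x_i^\alpha$ with $\alpha=\delta/5$ to obtain
$$\mathcal K\le(m+1)n^{-\delta}+\frac1\alpha\sum_{t=1}^mm^t\,(mn^{3\delta-1})^{\alpha t}\,\mathbb E\Lambda_{t+1}^\alpha .$$

Since $(t+1)^2\le t(m+3)$ and $(1+\delta)(1-5\delta)\le1-4\delta$, Lemma 5 gives $\mathbb E\Lambda_{t+1}^\alpha\le3n^{\alpha t(1-4\delta+o(1))}$. As $m=O(\ln n)$, the $t$-th summand is at most $n^{-t(\delta^2/5-o(1))}$. Summing proves the claim. ∎

Now draw $J_0,J_1,\dots$ independently from a probability vector $(\omega_j)$, and let the blocks be the level sets of $i\mapsto J_i$. Assume that
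$$n^{1-\delta/2}\le N\le n,\qquad N\max_j\omega_j\le\lambda':=(1+2n^{-1/4})\lambda .$$
Let $Z'\sim g$ be independent of everything.

**Lemma 7.** *Every function $\varphi$ with values in $[0,1]$ satisfies*
$$\mathbb E\,\varphi(Z_0,Z_{1:N})\ge(1-\beta)\,\mathbb E\,\varphi(Z',Z_{1:N})-\epsilon\tag{5}$$
*in each of the following cases.*

*(a) If $\lambda=o(\ln n)$, with $\beta=\min\{1,2e^{-H_\lambda(M(s))}\}$ and $\epsilon=n^{-\Omega(1)}$.*

*(b) If $\lambda=\Theta(\ln n)$ and $M(s)\ge(1+2\delta)\lambda$, with $\beta=0$ and $\epsilon=o(1)$.*

*Proof.* Write $M=M(s)$.

(a) We have $\mathbb E|U|=N\sum_j\omega_j(1-\omega_j)^N\ge Ne^{-2\lambda'}\ge2n^{1-\delta}$. Changing one $J_i$ changes $|U|$ by at most 2. McDiarmid's inequality therefore gives $\Pr[|U|<n^{1-\delta}]\le1/n$. Applying Lemma 6 and Pinsker's inequality to each good value of $\mathcal G$,
$$\mathbb E\varphi(Z_0,Z_{1:N})\ge\mathbb E\big[\varphi(Z',Z_{1:N})\mathbf 1\{m\le M\}\big]-n^{-\Omega(1)}.$$

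The index $J_0$ is independent of $(Z',Z_{1:N},J_{1:N})$. We may thus replace the indicator by $1-Q$, where $Q=\Pr[m>M\mid J_{1:N}]$.

If $M\ge\lambda$, the Chernoff bound with parameter $\ln(M/\lambda)$ gives $\mathbb EQ\le\exp(-H_\lambda(M)+2n^{-1/4}M)$. Hence $\mathbb EQ\le\beta$ in all cases. Changing one $J_i$ changes $Q$ by at most $\lambda'/N$, so $\operatorname{Var}Q\le\lambda'^2/N$ by the Efron–Stein inequality. Therefore $\mathbb E[\varphi Q]\le\beta\,\mathbb E\varphi+\lambda'/\sqrt N$, which proves (5).

(b) There may now be too few singletons. We insert some, and then remove them by a monotonicity argument in the spirit of the area theorem [14].

Let $I_i=I(Z_0;Z_{1:i})$, which is nondecreasing in $i$. Let $C_t$ be the relative entropy of the law of $Z_{1:t}$ from $g^{\otimes t}$. By exchangeability and the chain rule,
$$C_t=\sum_{i<t}I_i\ge(t-N)I_N\qquad\text{for every }t\ge0.\tag{6}$$

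Independently replace each $Z_i$ by a fresh draw from $g$ with probability $\zeta=1/\ln n$. The new sequence $\tilde Z$ again comes from an exchangeable partition, in which the replaced indices are singletons. Define $\tilde I_i$ and $\tilde C_t$ for it as above, and let $k=\lceil(1+\delta)N\rceil$.

For $\tilde Z_{0:k}$, the count $m$ is dominated by a binomial variable of mean $(1+\delta+o(1))\lambda$, and $|U|$ dominates $\mathrm{Bin}(k,\zeta)$. So $\mathcal G$ is good with probability $1-n^{-\Omega(1)}$, and $\mathbb E(m+1)^4=O(\ln^4n)$. The two parts of Lemma 6 and the Cauchy–Schwarz inequality give
$$\tilde I_k\le I(\tilde Z_0;\tilde Z_{1:k}\mid\mathcal G)=n^{-\Omega(1)}.$$

Let $O\subseteq\{1,\dots,k\}$ be the set of indices that were not replaced. Given $O$, the relative entropy of the law of $\tilde Z_{1:k}$ from $g^{\otimes k}$ is $C_{|O|}$. With $h_2$ the binary entropy, it follows that
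$$\mathbb E\,C_{|O|}=\tilde C_k+I(O;\tilde Z_{1:k})\le k\tilde I_k+k\,h_2(\zeta)=o(N).$$
By (6), the left side is at least $((1-\zeta)k-N)I_N\ge\delta NI_N/2$. Hence $I_N=o(1)$, and Pinsker's inequality proves (5). ∎

We return to a general $\Pi$ and combine the different strengths.

**Lemma 8.** *Let $\lambda=O(\ln n)$ and $0=s_0<s_1<\dots<s_L$. Suppose that for each $b\le L$, Lemma 7 applies at $s=s_b$ with constants $(\beta_b,\epsilon)$. Then every $\lambda$-rare instance satisfies*
$$R_n\ge R_0-\sum_{b=1}^L\beta_b\,\mathsf e(s_{b-1})-\mathsf e(s_L)-L\big(\epsilon+2n^{-\delta/2}\big).$$

*Proof.* Divide the strengths into the $L+1$ bands $[0,s_1],(s_1,s_2],\dots,(s_L,\infty)$, and ignore bands of probability zero. Let $g_b$ be the analogue of $g$ for $\Pi$ conditioned on band $b$. Put $x_b=\frac q2\Pi(\text{band }b)$ and $\beta_{L+1}=1$. For nonnegative vectors $y$, define
$$R(y)=\int\min\Big(\frac\gamma2,\ \frac p2\gamma_-+\sum_by_bg_b\Big).$$
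Then $R(x)=R_0$, and $R$ is concave and 1-Lipschitz in each coordinate.

Condition on the bands of all the centers. The centers remain independent. Let $\hat x_b$ be the total frequency in band $b$. Fix a learner, and let $\bar\varphi(z)$ be the conditional probability that it labels $z$ positive. We claim that, for $b\le L$, test points from band $b$ contribute at least
$$(1-\beta_b)\,\hat x_b\int\bar\varphi g_b-\epsilon-n^{-\delta/2}\tag{7}$$
to its conditional error.

This is trivial if $\hat x_b<n^{-\delta/2}$. Otherwise, take $N=\lceil(1+n^{-1/4})n\hat x_b\rceil$, and take $\omega_j=\pi_j/\hat x_b$ for the centers in the band. Except with probability $e^{-n^{\Omega(1)}}$, at most $N$ training examples come from this band. Outside that event, $S$ can be generated from $Z_{1:N}$ and independent randomness, with $Z_0$ as the test point. So (5) gives (7).

The conditional error is therefore at least $R\big(((1-\beta_b)\hat x_b)_b\big)-L(\epsilon+n^{-\delta/2})$. Moreover, $\mathbb E|\hat x_b-x_b|\le(\sum_j\pi_j^2)^{1/2}\le\sqrt{\lambda/n}$. Averaging gives
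$$R_n\ge R\big(((1-\beta_b)x_b)_b\big)-L(\epsilon+2n^{-\delta/2}).$$

Finally, lower the coordinates of $x$ one at a time. Setting coordinate $b$ to zero would decrease $R$ by at most $\int\min(\gamma/2,x_bg_b)\le\mathsf e(s_{b-1})$. By concavity, multiplying it by $1-\beta_b$ decreases $R$ by at most $\beta_b\,\mathsf e(s_{b-1})$. ∎

### A.6 Proof of Theorem 1

*The exponent.* The minimizer $m_*>\lambda$ in (2) solves $m_*^2\ln(m_*/\lambda)=\frac14\ln n$. Hence $m_*\to\infty$ and $m_*\le\max(e\lambda,\sqrt{\ln n})=o(\ln n)$. Also,
$$\frac{\ln n}{4m_*}\le\Psi=\frac{\ln n}{2m_*}-m_*+\lambda ,$$
so $\Psi\to\infty$ and $\Psi=o(\ln n)$.

For constant $\lambda$ we get $m_*^2\sim\ln n/(2\ln\ln n)$, and so $\Psi\sim\sqrt{\frac12\ln n\ln\ln n}$. For $\lambda\gg\sqrt{\ln n}$ we get $m_*\sim\lambda$. Since $\Psi\le\ln n/(4\lambda)$, this gives $\Psi\sim\ln n/(4\lambda)$.

*Upper bound on $\Delta$.* Apply Lemmas 7(a) and 8 with $s_b=b$ and $L=\lceil4\sqrt\Psi\rceil=o(\sqrt{\ln n})$. For $b\le L$,
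$$\frac{(b-1)^2}8+H_\lambda(M(b))\ \ge\ (1-5\delta)\frac{\ln n}{4M(b)}+H_\lambda(M(b))-\frac L4\ \ge\ (1-5\delta-o(1))\Psi .$$
By Lemma 4, each term $\beta_b\,\mathsf e(b-1)$ is at most $e^{-(1-5\delta-o(1))\Psi}$. So is $\mathsf e(L)$, because $L^2/8\ge2\Psi$. Since $L=e^{o(\Psi)}$ and $\Psi=o(\ln n)$, we obtain
$$\Delta(n,\lambda)\le e^{-(1-5\delta-o(1))\Psi}.$$

*Lower bound on $\Delta$.* Use the instance of Section 3.2 with $m=\lceil m_*-m_*^{2/3}\rceil$ and any $\mu\neq0$. Predict $-1$ on flagged points and follow $h_0$ elsewhere. A rare test point has density $g$ and is independent of the counts $N_j$. By Lemma 3,
$$R_0-R_n\ge\frac q2\,\Pr[N_1\ge m]\ \Pr_{Z\sim g}[h_0(Z)=+1]-n^{-\Omega(1)}.\tag{8}$$

A $\mathrm{Bin}(n,m_*/n)$ variable is at least $m$ with probability $1-o(1)$. Its relative entropy from the law of $N_1$ is $H_\lambda(m_*)+o(1)$. The data processing inequality therefore gives
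$$(1-o(1))\ln\frac1{\Pr[N_1\ge m]}\le H_\lambda(m_*)+1 .$$

Next, $h_0(z)=+1$ whenever $z^\parallel\ge0$ and $g(z)\le\gamma(z)$. The latter condition reads $\|z^\perp\|^2/(1+\tau)\le D\ln(1+\tau)/\tau$. Since $\ln(1+\tau)/\tau\ge1-\tau/2$,
$$\Pr_{Z\sim g}[h_0(Z)=+1]\ge\frac12\Pr\Big[\chi^2_D\le D-\frac s2\sqrt{2D}\Big]=\Big(\frac12+o(1)\Big)\Phi\Big(-\frac s2\Big).$$
The last step is Cramér's moderate deviation theorem. It states that tails of standardized sums of $D$ i.i.d. variables with a finite exponential moment are asymptotic to Gaussian tails at deviations $o(D^{1/6})$. It applies because $s=o(\sqrt{\ln n})$.

By (1), $s^2/8=(1+3\delta+o(1))\ln n/(4m_*)$. So (8) gives
$$\Delta(n,\lambda)\ge e^{-(1+3\delta+o(1))\Psi}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### A.7 Proof of Theorem 2

First let $0<c<\infty$.

*Upper bound on $\Delta$.* Take $L=1$ and $s_1^2=2(1-5\delta)/((1+3\delta)c)$, so that $M(s_1)=(1+3\delta)c\ln n$. Lemmas 7(b), 8 and 4 give $\limsup\Delta(n,\lambda)\le G(s_1)$.

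*Lower bound on $\Delta$.* Use the instance of Section 3.2 with $m=\lceil\lambda-\lambda^{2/3}\rceil$ and $\|\mu\|=\ln n$. Predict $-1$ if the point is flagged or $\langle x,\mu\rangle<0$, and $+1$ otherwise. Since $\Pr[N_1\ge m]\to1$, Lemma 3 gives $R_n\to0$.

On the other hand, $R_0\ge\frac12\int\min(\gamma,qg)$. The ratio $g/\gamma$ is an increasing function of $\|z^\perp\|$, so this quantity is the error of the best threshold on $(\|z^\perp\|^2-D)/\sqrt{2D}$. That statistic tends in law to $\mathcal N(0,1)$ under $\gamma$ and to $\mathcal N(s_2,1)$ under $g$, where $s_2^2=2(1+3\delta)/c$. The distribution functions converge uniformly, so $\liminf\Delta(n,\lambda)\ge G(s_2)$.

As $\delta\to0$, both $s_1$ and $s_2$ tend to $\sqrt{2/c}$. This proves the theorem for $0<c<\infty$.

Finally, $\Delta(n,\lambda)$ is nondecreasing in $\lambda$. It lies in $[0,q/2]$, because $R_n\ge\frac12\int\min(\gamma,p\gamma_-)\ge R_0-q/2$. The cases $c=0$ and $c=\infty$ follow from the continuity of $G$ on $[0,\infty]$. ∎
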